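# Hidden Hypercubes in White Data: NP-hardness of Beating a Random Rotation by a Constant in Complete $L_1$-PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum-projection $L_1$ principal-component analysis ($L_1$-PCA) of $N$ samples of dimension $D$ when the number of components $K$ may be as large as $D$. For $K=D$, a random rotation, which ignores the data, attains in expectation a fraction $\sqrt{2/\pi}$ of the optimum. We prove that attaining any larger constant fraction is NP-hard, even if the data are exactly white and all samples have equal length. For such data and every $\varepsilon>0$, it is NP-hard to tell whether all but $\varepsilon N$ samples are vertices of a rotated hypercube, or no direction has mean absolute projection above $\sqrt{2/\pi}+\varepsilon$. The same instances are thus hard for every $K$ from $1$ to $D$. We then consider white, equal-length data with $N\le\beta D$. One step of the standard alternating iteration from a random start raises the guaranteed expected ratio by $1/(710\beta)$. No randomized polynomial-time algorithm raises it by more than $O(\beta^{-1/10})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

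## I. Introduction

$L_1$-PCA seeks $K$ orthonormal directions that maximize the sum of the absolute projections of the data. Markopoulos, Karystinos, and Pados [1] solved it exactly with complexity $O(N^{dK-K+1})$, where $d$ is the rank of the data and $K\le d$. They also showed that the problem is NP-hard when the dimension grows, by an argument that concerns a single component.

The cost of their algorithm is highest at the opposite end of its range, where $K=d=D$ and the output is a complete basis. This case has applications of its own. On whitened data, $L_1$-PCA is a method of independent-component analysis [2]. With $K=D$ it is also the rotation problem of iterative quantization for binary hashing [3]. It is natural to ask how much of the optimum can be retained there in time polynomial in both $N$ and $D$.

For $K=1$ the answer is known. Semidefinite programming attains the ratio $\sqrt{2/\pi}$ [4], [5], and Briët, Regev, and Saket [6] proved that any larger constant is NP-hard. For general $K$, Naor, Regev, and Vidick [7] gave a constant-factor algorithm. The hard instances of [6], however, guarantee only one good direction, which has a vanishing effect on a sum over $D$ directions. We know of no earlier inapproximability result for $K$ proportional to $D$.

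In this work, we hide an entire orthonormal basis of good directions in white data. In that basis, almost every sample has all coordinates equal to $\pm1$. Nevertheless, it is NP-hard to find even one direction that beats a random direction by a constant. For complete $L_1$-PCA, therefore, the best constant ratio is attained without looking at the data. We also show that, for white equal-length data and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a constant gain is available under every fixed bound on $N/D$ and decays polynomially as that bound grows.

Section II sets up the problem. Section III constructs the hard instances. Section IV treats short data records. Section V gives illustrations, and Section VI concludes.

## II. Problem Statement

For $\mathbf X=[\mathbf x_1\ \cdots\ \mathbf x_N]\in\mathbb R^{D\times N}$ and $1\le K\le D$, define

$$\mathrm{OPT}_K(\mathbf X)=\max_{\mathbf R\in\mathbb R^{D\times K},\ \mathbf R^T\mathbf R=\mathbf I_K}\|\mathbf X^T\mathbf R\|_1 .$$

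This is Problem $\mathcal P_3^{L_1}$ of [1]. The norm $\|\cdot\|_1$ is entrywise, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. We write $\gamma=\sqrt{2/\pi}$. We call $\mathbf X$ *normalized* if it is white and has samples of equal length:

$$\mathbf X\mathbf X^T=N\mathbf I_D,\qquad \|\mathbf x_n\|_2^2=D\quad\text{for all }n.$$

The following elementary fact is our point of comparison.

*Proposition 1:* Suppose that $K=D$ or that $\mathbf X$ is normalized. A uniformly random $\mathbf R$ with $K$ orthonormal columns satisfies $\mathbb E\|\mathbf X^T\mathbf R\|_1\ge\gamma\,\mathrm{OPT}_K(\mathbf X)$. For normalized data, $\mathbb E\|\mathbf X^T\mathbf R\|_1\ge\gamma NK$ and $\mathrm{OPT}_K(\mathbf X)\le NK$.

*Proof:* Let $\mathbf g$ be standard Gaussian in $\mathbb R^D$. A uniform unit vector $\mathbf r$ satisfies

$$\mathbb E|\mathbf r^T\mathbf x|=\gamma\|\mathbf x\|_2/\mathbb E\|\mathbf g\|_2\ge\gamma\|\mathbf x\|_2/\sqrt D.$$

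If $K=D$, compare this with $\|\mathbf R^T\mathbf x\|_1\le\sqrt D\|\mathbf x\|_2$. If $\mathbf X$ is normalized, compare it with $\|\mathbf X^T\mathbf r\|_1\le\sqrt N\|\mathbf X^T\mathbf r\|_2=N$. ∎

We use Fourier analysis on the groups $U=\mathbb F_2^\ell$ and $G=\mathbb F_2^k$, of sizes $L=2^\ell$ and $D=2^k$. On either group, $\chi_y(\alpha)=(-1)^{y\cdot\alpha}$ and $\hat h(y)=\mathbb E_\alpha h(\alpha)\chi_y(\alpha)$. Coordinates of $\mathbb R^D$ are indexed by $G$, and $\mathbf H=[\chi_y(\alpha)]_{\alpha,y}$ is the Walsh–Hadamard matrix.

## III. The Complete $L_1$-norm Principal Basis

### A. Hardness of Finding a Hidden Hypercube

Our main result says that the two extremes in Proposition 1 cannot be told apart efficiently.

*Proposition 2:* For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish the following two cases for a normalized integer matrix $\mathbf X$.

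- **(Yes)** For some $\mathbf s\in\{\pm1\}^D$, the orthogonal matrix $\mathbf R=D^{-1/2}\operatorname{diag}(\mathbf s)\mathbf H$ satisfies $\mathbf R^T\mathbf x_n\in\{\pm1\}^D$ for at least $(1-\varepsilon)N$ indices $n$.
- **(No)** Every unit vector $\mathbf r$ satisfies $\|\mathbf X^T\mathbf r\|_1\le(\gamma+\varepsilon)N$.

For every $K\le D$ simultaneously, these cases give

$$\mathrm{OPT}_K\ge(1-\varepsilon)NK\qquad\text{and}\qquad \mathrm{OPT}_K\le(\gamma+\varepsilon)NK,\tag{1}$$

respectively. Hence any constant ratio above $\gamma$ is NP-hard for $K=D$, and for any other efficiently computable choice of $K$. The proof occupies the remainder of this section.

### B. Existing Approaches in Literature

The reduction of [6] encodes a solution of an NP-hard problem as one direction. Tensoring its data with $K$ rows of a Hadamard matrix produces $K$ orthogonal good directions. It also multiplies the dimension by $K$, so $K/D$ still tends to zero. We keep one idea from [6]: a random signed sum is nearly Gaussian unless one of its coefficients is large.

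Our starting point is a theorem of Chan [8], which we state for the predicate that we need. Fix $\ell\ge3$. The *codewords* are the $2L$ functions $\pm\chi_w$ on $U$. They form a subgroup of $\{\pm1\}^U$ whose coordinates are unbiased and pairwise independent.

An instance has a variable set $V$, partitioned into parts $V_u$ for $u\in U$, and a list $E$ of constraints $e=(v_u,\sigma_u)_{u\in U}$ with $v_u\in V_u$ and $\sigma_u=\pm1$. An assignment $a:V\to\{\pm1\}$ satisfies $e$ if $u\mapsto\sigma_u a(v_u)$ is a codeword.

*Theorem (Chan [8]):* For every $\delta>0$, it is NP-hard to distinguish yes-instances, in which some assignment satisfies a fraction at least $1-\delta$ of the constraints, from no-instances, in which every assignment satisfies a fraction at most $2L/2^L+\delta$.

Weights can be replaced by repetitions. By repeating and truncating the list, we may assume that $|E|$ is a power of two. We delete unused variables.

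A *plane* is a set $S\subset U$ of four distinct points with sum zero. In a no-instance, every plane $S$ and every $a:V\to[-1,1]$ satisfy

$$\mathbb E_e\prod_{u\in S}\sigma_u a(v_u)\le2^L\delta.\tag{2}$$

To see this, assign independent signs, with mean $a(v)$ in the parts indexed by $S$ and mean zero elsewhere. The only parity checks of the code supported within $S$ are $\emptyset$ and $S$. The expected satisfied fraction is therefore $2L/2^L$ times one plus the left side of (2).

### C. Placing the Constraints on Affine Subspaces

A *flat* is an injective affine map $F:U\to G$. A *signed flat* is a pair $(F,\sigma)$ with $\sigma\in\{\pm1\}^U$. Its *view* of a function $h:G\to\mathbb R$ is

$$h_{F,\sigma}(u)=\sigma_u h(F(u)).$$

If a view of $s$ is a codeword, so is the same view of $s\chi_y$ for every $y\in G$. Thus, once the constraints lie on flats, one solution yields $D$ orthogonal solutions. The next proposition moves an arbitrary instance onto flats.

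*Proposition 3:* For every $\ell\ge3$ there are $\delta>0$ and a deterministic polynomial-time algorithm with the following behavior. Given an instance, it outputs $D\ge L^2$, a power of four, and a list $\mathcal L$ of signed flats. For $(F,\sigma)$ uniform in $\mathcal L$:

- (a) Every $\alpha\in G$ lies in $F(U)$ with probability at most $(1+1/L)L/D$.
- (b) For a yes-instance, there is $s:G\to\{\pm1\}$ such that $s_{F,\sigma}$ is a codeword with probability at least $1-1/L$.
- (c) For a no-instance, every $h:G\to[-1,1]$ satisfies $\mathbb E\sum_w\widehat{h_{F,\sigma}}(w)^4\le4/L$.

*Proof:* We color the points of $G$ pseudorandomly by variables and keep the flats whose colors spell a constraint. The proof uses a large integer $t$ and a small $\xi>0$. Like $\delta$, they depend only on $L$ and are fixed at the end.

*1) The coloring.* Put $q=L|E|$ and $p(v)=\Pr_{e,u}[v_u=v]$. Each $p(v)$ is a positive multiple of $1/q$, and $|V|\le q$. Let $D\ge q$ be a power of four.

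Take a random polynomial of degree less than $2L$ over the field with $D$ elements. Compose it with a fixed map onto $V$ whose fibers have sizes $p(v)D$. This gives a $2L$-wise independent coloring $c:G\to V$ with marginals $p$. Define

$$\nu_v(\alpha)=\frac{\mathbf 1[c(\alpha)=v]}{p(v)}\in[0,q],\qquad W(e,F)=\prod_{u\in U}\nu_{v_u}(F(u)).$$

Let $S\subset U$ be empty, a point, or a plane. Put $P_S(e,F)=\prod_{u\in S}\nu_{v_u}(F(u))$. Let $Y_S(e,F)$ be the average of $\prod_{u\notin S}\nu_{v_u}(F'(u))$ over all flats $F'$ that agree with $F$ on $S$. We require of $c$ that

$$\mathbb E_{e,F}\,P_S|Y_S-1|\le\xi\quad\text{for all such }S,\tag{3}$$

$$|\widehat{(\nu_v-1)}(y)|\le1/J\quad\text{for all }v,y,\qquad\text{where }J=8qt.\tag{4}$$

In (3), $e$ and $F$ are uniform and independent.

Fix $e$ and $F$, and expand $\mathbb E_cP_S(Y_S-1)^2$ as an average over pairs $F',F''$. A pair contributes zero if $F'(U\setminus S)$ and $F''(U\setminus S)$ are disjoint, by $2L$-wise independence. Any other pair contributes at most $q^{2L}$. For $u\notin S$, the point $F'(u)$ is uniform outside $F(S)$, so an intersection has probability at most $L^2/(D-4)$. Since $\mathbb E_cP_S=1$, the Cauchy–Schwarz inequality gives

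$$\mathbb E_c\,P_S|Y_S-1|\le Lq^L/\sqrt{D-4}.$$

By four-wise independence, each coefficient in (4) has fourth moment at most $3q^4/D^2$. Hence (4) fails with probability at most $3q^5J^4/D$.

By Markov's inequality, some coloring satisfies (3) and (4) once $D$ is a sufficiently large polynomial in $q$. We also take $D\ge\max(L^2,J,6q^4/\xi)$. There are $D^{2L}$ colorings in the family and at most $D^{\ell+1}$ flats, so exhaustive search finds a suitable $c$ in polynomial time.

*2) Coverage and yes-instances.* Let $\mu$ be the measure on pairs $(e,F)$ with density $W$ relative to the uniform distribution. Each pair carries the signs $\sigma$ of $e$. By (3) with $S=\emptyset$, the total mass of $\mu$ is within $\xi$ of one.

Define the load of a point by $\omega(\alpha)=(D/L)\,\mu\{\alpha\in F(U)\}$. For every $\alpha$ we have $\mathbb E_{e,u}\nu_{v_u}(\alpha)=\sum_vp(v)\nu_v(\alpha)=1$. Therefore (3), applied to single points, gives

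$$\mathbb E_\alpha|\omega(\alpha)-1|\le\xi.\tag{5}$$

For a yes-instance with good assignment $a$, set $s=a\circ c$. Whenever $W(e,F)>0$, we have $s_{F,\sigma}(u)=\sigma_ua(v_u)$. By (3) with $S=\emptyset$, the views that are not codewords have mass at most $\delta+\xi$.

*3) No-instances.* Fix $h:G\to[-1,1]$ and put $g_v=\widehat{\nu_vh}$. Let $S$ be a plane and $\sigma_S=\prod_{u\in S}\sigma_u$. A uniform flat maps $S$ to a uniform quadruple of distinct points with sum zero. Among all quadruples with sum zero, a fraction at most $3/D$ has a repeated point. By (3) and $6q^4/D\le\xi$,

$$\int\prod_{u\in S}h_{F,\sigma}(u)\,d\mu\ \le\ \mathbb E_e\,\sigma_S\sum_y\prod_{u\in S}g_{v_u}(y)+2\xi.\tag{6}$$

We next show that only boundedly many coefficients of each $g_v$ matter. This follows the transference idea for functions dominated by a pseudorandom measure [9].

For a set $\Lambda$ of at most $J$ frequencies, let $\phi=\sum_{y\in\Lambda}g_v(y)\chi_y$ and $Z=\sum_{y\in\Lambda}g_v(y)^2$. By (4), $\mathbb E\nu_v\le2$ and $\mathbb E\nu_v\phi^2\le(1+|\Lambda|/J)Z\le2Z$. Hence

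$$Z^2=(\mathbb E\,\nu_vh\phi)^2\le\mathbb E\nu_v\cdot\mathbb E\nu_v\phi^2\le4Z,$$

so $Z\le4$. The $j$th largest value of $g_v^2$ is thus at most $4/j$ for $j\le J$. Also, $\sum_yg_v(y)^2\le\mathbb E\nu_v^2\le2q$. The fourth powers of the coefficients beyond the $J$th therefore sum to at most $8q/J=1/t$.

Let $\tilde g_v$ retain only the $t$ coefficients of largest magnitude. We have shown that

$$\sum_yg_v(y)^4\le28,\qquad\sum_y(g_v(y)-\tilde g_v(y))^4\le17/t.$$

By Hölder's inequality, replacing the four factors in (6) by their truncations changes the sum by at most $112\,t^{-1/4}$.

The function $\phi_v=\sum_y\tilde g_v(y)\chi_y$ is bounded in magnitude by $2\sqrt t$, and

$$\sum_y\prod_{u\in S}\tilde g_{v_u}(y)=\mathbb E\prod_{u\in S}\phi_{v_u}(\alpha_u),$$

where $(\alpha_u)_{u\in S}$ is a uniform quadruple with sum zero. For each fixed quadruple, apply (2) with $a(v)=\phi_v(\alpha_u)/(2\sqrt t)$ for $v\in V_u$, $u\in S$. This bounds the right side of (6) by

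$$\tau=16t^22^L\delta+112\,t^{-1/4}+2\xi.$$

The sum $\sum_w\widehat{h_{F,\sigma}}(w)^4$ is the average product of $h_{F,\sigma}$ over quadruples in $U$ with sum zero. All but a fraction at most $3/L$ of these are planes. Consequently,

$$\int\sum_w\widehat{h_{F,\sigma}}(w)^4\,d\mu\le3(1+\xi)/L+\tau.\tag{7}$$

*4) The list.* Delete every pair whose flat contains a point of load above $1+\sqrt\xi$. By (5), the deleted mass is at most $L(\xi+\sqrt\xi)$. For each remaining pair, put $\lfloor W(e,F)/\xi\rfloor$ copies of $(F,\sigma)$ in $\mathcal L$.

Nonzero values of $W$ lie in $[1,q^L]$. The list therefore has polynomial length, and its uniform distribution is at most $1+O(L\sqrt\xi)$ times $\mu$. Choose $t$ large, and then $\delta$ and $\xi$ small. Now (a) follows from the deletion, (b) from Step 2, and (c) from (7). ∎

### D. Construction of the Data Matrix

Let $\kappa<1$ be a power of $1/2$ and take $L=\kappa^{-8}$. For a signed flat and a function $z:U\to\{\pm1\}$, define the sample $\mathbf x=\mathbf x(F,\sigma,z)$ by

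$$x_{F(u)}=\sqrt D\,\sigma_u\hat z(u),\qquad x_\alpha=0\ \text{ for }\alpha\notin F(U).$$

Its entries are integers because $L$ divides $\sqrt D$. Parseval's identity gives $\|\mathbf x\|_2^2=D$. For any $\mathbf r\in\mathbb R^D$, with $h(\alpha)=\sqrt D\,r_\alpha$, we have

$$\mathbf r^T\mathbf x=\sum_uh_{F,\sigma}(u)\hat z(u)=\sum_wz(w)\,\widehat{h_{F,\sigma}}(w).\tag{8}$$

*Proposition 4:* If $s_{F,\sigma}$ is a codeword, then $\mathbf R=D^{-1/2}\operatorname{diag}(\mathbf s)\mathbf H$ satisfies $\mathbf R^T\mathbf x(F,\sigma,z)\in\{\pm1\}^D$ for every $z$. For a no-instance, with $(F,\sigma)$ uniform in $\mathcal L$ and $z$ uniform, every unit vector satisfies $\mathbb E|\mathbf r^T\mathbf x|\le\gamma+4\kappa$.

*Proof:* Column $y$ of $\mathbf R$ corresponds to $h=s\chi_y$, whose view is a codeword. A codeword has a single nonzero Fourier coefficient, equal to $\pm1$. So (8) equals $\pm1$.

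For the second claim we use the mean central limit theorem [10]. A sum of independent centered variables of total variance one has Wasserstein-1 distance from the standard Gaussian at most the sum of the third absolute moments. In particular,

$$\mathbb E_z\Big|\sum_wa_wz(w)\Big|\le\gamma\|\mathbf a\|_2+\|\mathbf a\|_\infty.\tag{9}$$

Take $\mathbf a=\widehat{h_{F,\sigma}}$, where $\mathbb E_\alpha h^2=1$. Proposition 3(a) gives $\mathbb E\|\mathbf a\|_2\le\sqrt{1+1/L}\le1+\kappa/2$.

Write $h=h'+h''$, where $h'$ retains the values of magnitude at most $1/\kappa$. Applying Proposition 3(c) to $\kappa h'$ gives

$$\mathbb E\|\widehat{h'_{F,\sigma}}\|_\infty\le\kappa^{-1}(4/L)^{1/4}=\sqrt2\,\kappa.$$

Since $\mathbb E_\alpha|h''|\le\kappa$, Proposition 3(a) gives

$$\mathbb E\|\widehat{h''_{F,\sigma}}\|_\infty\le\mathbb E\,\mathbb E_u|h''(F(u))|\le2\kappa.$$

Substituting these three bounds in (9) proves the claim. ∎

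It remains to make the data exactly white. The *block* of $(F,\sigma,z)$ consists of the $L$ samples $\mathbf x(F,\sigma,z\chi_j)$, $j\in U$. Since $z^2=1$,

$$\sum_j\hat z(u+j)\hat z(u'+j)=\mathbf 1[u=u'].$$

A block therefore contributes to $\mathbf X\mathbf X^T$ exactly $D$ times the coordinate projector on $F(U)$.

Suppose each point $\alpha$ lies in $m_\alpha\le\Delta$ blocks. To *pad to level* $\Delta$, append $\Delta-m_\alpha$ copies of $\sqrt D\,\mathbf e_\alpha$ for every $\alpha$. The resulting matrix is normalized, with $N=\Delta D$. If the padding forms a fraction $\eta$ of the samples, then by Cauchy–Schwarz it contributes at most

$$\sqrt{\eta N}\,\|\mathbf X^T\mathbf r\|_2=\sqrt\eta\,N\tag{10}$$

to $\|\mathbf X^T\mathbf r\|_1$ for any unit vector $\mathbf r$.

*Proof of Proposition 2:* Take the $M=2^L|\mathcal L|$ blocks given by all $(F,\sigma)\in\mathcal L$ and all $z$. By Proposition 3(a), we can pad to level $\Delta=\lfloor(1+1/L)ML/D\rfloor$, and then $\eta\le1/L$.

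For a yes-instance, Propositions 3(b) and 4 put all but $2N/L$ samples on the rotated hypercube. For a no-instance, Proposition 4 and (10) give $\|\mathbf X^T\mathbf r\|_1\le(\gamma+5\kappa)N$. Choose $\kappa\le\varepsilon/5$ and apply Chan's theorem. ∎

## IV. Short Data Records

### A. Hardness with Sample Size Linear in the Dimension

The instances above have $N$ polynomial in $D$. Random subsampling brings the ratio $N/D$ down to a constant.

*Proposition 5:* There is an absolute constant $C$ such that the problem of Proposition 2 remains NP-hard, under bounded-error randomized reductions, when $N\le C\varepsilon^{-10}D$.

*Proof:* Draw $M=D/\kappa^2$ blocks independently, with $(F,\sigma)$ uniform in $\mathcal L$ and $z$ uniform. Set $\Delta=L/\kappa^2+2L$. Discard every block that contains a point lying in more than $\Delta$ of the drawn blocks, and pad to level $\Delta$. Then $N/D=\Delta\le3\kappa^{-10}$.

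Fix a drawn block and one of its points. The number of other blocks through that point is binomial, with mean at most $(L+1)/\kappa^2\le\Delta-L$. By the Chernoff bound, the block is discarded with probability at most

$$L\,e^{-L^2/(2\Delta)}\le\kappa^{-8}e^{-\kappa^{-6}/6}=O(\kappa^2).$$

Since $N=(1+2\kappa^2)ML$, the padding fraction is $O(\kappa^2)$ with probability at least $0.9$.

For a yes-instance, with probability at least $0.9$, at most a fraction $10/L$ of the drawn blocks have a view of $s$ that is not a codeword.

For a no-instance, fix $j\in U$. The $j$th samples $\mathbf x_1,\dots,\mathbf x_M$ of the drawn blocks are independent copies of the random sample in Proposition 4. Symmetrization and the contraction inequality [11], with independent uniform signs $b_i$, give

$$\mathbb E\sup_{\|\mathbf r\|_2\le1}\Big(\frac1M\sum_i|\mathbf r^T\mathbf x_i|-\mathbb E|\mathbf r^T\mathbf x|\Big)\le\frac2M\,\mathbb E\Big\|\sum_ib_i\mathbf x_i\Big\|_2\le2\sqrt{D/M}=2\kappa.$$

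The supremum is nonnegative. Its average over $j$ is therefore at most $20\kappa$ with probability at least $0.9$. Discarding samples cannot increase $\|\mathbf X^T\mathbf r\|_1$, and (10) controls the padding. Hence $\|\mathbf X^T\mathbf r\|_1\le(\gamma+O(\kappa))N$ for all unit $\mathbf r$.

Taking $\kappa$ of order $\varepsilon$, with a small enough constant, gives a reduction that succeeds with probability at least $0.8$. ∎

### B. Existing Approaches in Literature

Constraint satisfaction offers a precedent. A random assignment can be beaten when each variable occurs a bounded number of times [12], and subsampling limits the possible gain [13]. Proposition 5 follows the latter idea, with $N/D$ in the role of the number of occurrences.

For a positive result we use the iteration of Nie et al. [14], reviewed in [1, Sec. IV-B]. We start from a uniformly random $D\times D$ orthogonal matrix $\mathbf R$ and perform one step:

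$$\mathbf B=\operatorname{sgn}(\mathbf X^T\mathbf R),\qquad\mathbf X\mathbf B=\mathbf U\boldsymbol\Sigma\mathbf V^T\ \text{(full SVD)},\qquad\mathbf R'=\mathbf U\mathbf V^T.\tag{11}$$

As in [1, Prop. 4], $\|\mathbf X^T\mathbf R'\|_1\ge\operatorname{tr}(\mathbf R'^T\mathbf X\mathbf B)=\|\mathbf X\mathbf B\|_*$. If $K<D$, we return the $K$ columns of $\mathbf R'$ with the largest objective values.

### C. A Guaranteed Gain in Polynomial Time

*Proposition 6:* For normalized data and every $K\le D$, the expected objective value of this algorithm is at least $\big(\gamma+\frac{D}{710N}\big)NK$.

*Proof:* It suffices to treat $K=D$. For a unit vector $\mathbf r$, define

$$f(\mathbf r)=\tfrac1N\|\mathbf X^T\mathbf r\|_1,\qquad\mathbf y(\mathbf r)=\tfrac1N\mathbf X\operatorname{sgn}(\mathbf X^T\mathbf r),\qquad\mathbf w(\mathbf r)=\mathbf y-f\mathbf r.$$

Almost everywhere, $\mathbf w$ is the gradient of $f$ on the sphere. We have $0\le f\le1$ and $\|\mathbf w\|_2\le\|\mathbf y\|_2\le1$. For uniform $\mathbf r$, put $m=\mathbb Ef\ge\gamma$ and $\zeta=\mathbb E\|\mathbf w\|_2^2$.

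For $D=1,2,3,4$, the value of $m$ is $1$, $2\sqrt2/\pi$, $\sqrt3/2$, and $8/(3\pi)$, respectively. Each exceeds $\gamma+1/710$, and (11) does not decrease the objective. Since $D\le N$, we may assume $D\ge5$.

We use standard facts about spherical harmonics [15]. Write $h=\sum_jh_j$ for the decomposition of a function by degree. Then $\mathbb E\|\nabla h\|_2^2=\sum_j\lambda_j\mathbb Eh_j^2$, with $\lambda_j=j(j+D-2)$. For two distinct columns of $\mathbf R$,

$$\mathbb E\,h(\mathbf r_1)h(\mathbf r_2)=\sum_jc_j\,\mathbb Eh_j^2,\qquad c_0=1,\quad c_1=0,\quad c_{j+2}=-\frac{j+1}{j+D-1}\,c_j.\tag{12}$$

*1) Size of the gradient.* Let $\rho_{nn'}=\mathbf x_n^T\mathbf x_{n'}/D$. The signs of $\mathbf r^T\mathbf x_n$ and $\mathbf r^T\mathbf x_{n'}$ have correlation $\gamma^2\arcsin\rho_{nn'}$. Use $\sum\rho_{nn'}^2=N^2/D$ and $\rho\arcsin\rho\ge\rho^2$, evaluating the diagonal terms exactly. This gives

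$$\mathbb E\|\mathbf y\|_2^2=\frac{\gamma^2D}{N^2}\sum_{n,n'}\rho_{nn'}\arcsin\rho_{nn'}\ge\gamma^2+(1-\gamma^2)\frac DN.$$

We have $\mathbb E\|\mathbf y\|_2^2=\zeta+m^2+\operatorname{Var}f$, and $\operatorname{Var}f\le\zeta$ because $\lambda_j\ge1$ for $j\ge1$. Thus

$$2\zeta\ge\gamma^2-m^2+(1-\gamma^2)D/N.\tag{13}$$

*2) The part that respects orthogonality.* Let $\mathbf W=[\mathbf w(\mathbf r_1)\ \cdots\ \mathbf w(\mathbf r_D)]$, so that $\mathbb E\|\mathbf W\|_F^2=D\zeta$. Let $\mathbf S$ be the skew-symmetric part of $\mathbf R^T\mathbf W$.

Consider $\Phi(\mathbf R)=\sum_if(\mathbf r_i)$ on the orthogonal group. Its derivative under rotation of columns $i,i'$ is $\pm2S_{ii'}$. With these rotations as an orthonormal frame, $\|\nabla\Phi\|^2=2\|\mathbf S\|_F^2$.

The corresponding Laplacian acts on a function of one column as the spherical Laplacian. Hence $\sum_if_j(\mathbf r_i)$ is an eigenfunction with eigenvalue $-\lambda_j$. By (12),

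$$2\,\mathbb E\|\mathbf S\|_F^2=D\sum_j\lambda_j\big(1+(D-1)c_j\big)\mathbb Ef_j^2.$$

Odd components of $f$ vanish. So does $f_2$, which is proportional to $\sum_n((\mathbf r^T\mathbf x_n)^2-1)=0$. For $j\ge4$ we have $(D-1)|c_j|\le3/(D+1)\le1/2$. Therefore

$$\mathbb E\|\mathbf S\|_F^2\ge D\zeta/4.\tag{14}$$

*3) A fourth-moment bound.* The correlation matrix $[\rho_{nn'}]$ has spectral norm $N/D$. By the Schur product theorem, its positive integer entrywise powers have no larger norm. The matrix $[\gamma^2\arcsin\rho_{nn'}]$ is a convex combination of such powers. It follows that $\mathbb E\mathbf y\mathbf y^T\preceq\mathbf I/D$, and so

$$\mathbb E\mathbf w\mathbf w^T\preceq2\,\mathbb E\mathbf y\mathbf y^T+2\,\mathbb E\mathbf r\mathbf r^T\preceq4\mathbf I/D.$$

Apply (12) to each entry of $\mathbf w\mathbf w^T$, using $|c_j|\le1/(D-1)$ for $j\ge1$:

$$\mathbb E\big(\mathbf w(\mathbf r_1)^T\mathbf w(\mathbf r_2)\big)^2\le\|\mathbb E\mathbf w\mathbf w^T\|_F^2+\frac{\mathbb E\|\mathbf w\|_2^4}{D-1}\le\frac{4\zeta}D+\frac\zeta{D-1}.$$

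Summing over pairs of columns and adding the diagonal terms yields

$$\mathbb E\|\mathbf W^T\mathbf W\|_F^2\le6D\zeta.\tag{15}$$

*4) The gain.* Put $\mathbf A=\mathbf R^T\mathbf X\mathbf B/N=\operatorname{diag}(f(\mathbf r_i))+\mathbf R^T\mathbf W$. For $\theta>0$, write the orthogonal matrix $e^{\theta\mathbf S}$ as $\mathbf I+\theta\mathbf S+\mathbf T$. Diagonalizing $\mathbf S$ gives

$$\|\mathbf T\|_*\le\tfrac{\theta^2}2\|\mathbf S\|_F^2\le\tfrac{\theta^2}2\|\mathbf W\|_F^2,\qquad\|\mathbf T\|_F\le\tfrac{\theta^2}2\|\mathbf S^T\mathbf S\|_F\le\tfrac{\theta^2}2\|\mathbf W^T\mathbf W\|_F.$$

The last step is the triangle inequality for the Schatten 4-norm. Since $0\le f\le1$,

$$\|\mathbf A\|_*\ge\operatorname{tr}(\mathbf A^Te^{\theta\mathbf S})\ge\Phi+\theta\|\mathbf S\|_F^2-\tfrac{\theta^2}2\big(\|\mathbf W\|_F^2+\|\mathbf W\|_F\|\mathbf W^T\mathbf W\|_F\big).$$

Take expectations and use (14), (15), and Cauchy–Schwarz. With $\theta=1/16$,

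$$\frac{\mathbb E\|\mathbf A\|_*}D\ge m+\Big(\frac\theta4-2\theta^2\Big)\zeta=m+\frac\zeta{128}\ge m+\frac{\gamma^2-m^2+(1-\gamma^2)D/N}{256},$$

where the last step is (13). The right side increases with $m$ on $[\gamma,1]$, and $(1-\gamma^2)/256>1/710$. ∎

Propositions 5 and 6 together bound the gain available on short records.

*Proposition 7:* Fix $\beta\ge1$ and any efficiently computable choice $K=K(D)\in\{1,\dots,D\}$. Let $\Gamma(\beta)$ be the supremum of the expected ratios that randomized polynomial-time algorithms can guarantee on normalized data with $N\le\beta D$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for an absolute constant $C'$,

$$\gamma+\frac1{710\,\beta}\ \le\ \Gamma(\beta)\ \le\ \gamma+\frac{C'}{\beta^{1/10}}.$$

*Proof:* The lower bound follows from Proposition 6 and $\mathrm{OPT}_K\le NK$. It needs no complexity assumption.

For the upper bound, we may assume that $\beta$ is large by increasing $C'$. Apply Proposition 5 with $\varepsilon=(C/\beta)^{1/10}$. By (1), an algorithm with constant expected ratio above $(\gamma+\varepsilon)/(1-\varepsilon)$ exceeds the value $(\gamma+\varepsilon)NK$ with constant probability in the Yes case. It never does so in the No case. Repetition would then decide an NP-hard problem with bounded error. ∎

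## V. Illustrations

### Illustration 1 – A Single Block

The mechanism is visible at $D=L=4$. Let $F$ be the identity and $z=(1,1,1,-1)$. Up to column order, the block is

$$\mathbf X=\operatorname{diag}(\sigma)\begin{bmatrix}-1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{bmatrix}.$$

Take $\mathbf R=\frac12\operatorname{diag}(\mathbf s)\mathbf H$. If $\prod_u\sigma_us_u=1$, all entries of $\mathbf R^T\mathbf X$ are $\pm1$ and the objective is $16$. Otherwise $\mathbf R^T\mathbf X$ is twice a signed permutation matrix and the objective is $8$. One parity check determines the quality of all four components.

### Illustration 2 – Blind Separation of Binary Sources

In the Yes case of Proposition 2, the data are noiseless orthogonal mixtures of $D$ binary sources, apart from a fraction $\varepsilon$ of outliers. The mixing matrix is even known up to the polarity of each sensor. Suppose an algorithm could always find in such data one unit vector whose mean absolute output exceeds $\gamma+\varepsilon$. No such vector exists in the No case, so the algorithm would distinguish the two cases. Extracting even one source is therefore NP-hard under these assumptions. The assumptions include whiteness of the data, but not the statistical independence of the sources that is used in [2].

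### Illustration 3 – Binary Hashing

Iterative quantization [3] minimizes $\|\mathbf B-\mathbf R^T\mathbf X\|_F^2$ over orthogonal $\mathbf R$ and $\mathbf B\in\{\pm1\}^{D\times N}$. For normalized data, the minimum is $2ND-2\,\mathrm{OPT}_D(\mathbf X)$. By (1), it is NP-hard to distinguish a loss per bit of at most $2\varepsilon$ from one of at least $2-2\gamma-2\varepsilon$. A random rotation already achieves expected loss at most $2-2\gamma\approx0.404$ per bit. In particular, the minimum loss has no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$.

## VI. Conclusions

We constructed white, equal-length data in which a complete basis of nearly perfect $L_1$ components is NP-hard to detect. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time replacement for the exact algorithm of [1] at $K=D$ can guarantee a better constant ratio than a random rotation. On normalized records with bounded $N/D$, one alternating step provably does better.

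Two questions remain open. The exponents $1$ and $1/10$ in Proposition 7 do not match. Also, our reduction needs a positive fraction of outliers, and we have not shown the same gap when every sample lies on the hypercube.
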